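# Noisy Ratings and the Limits of Riffle Independent Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Riffle independent models describe a random ranking through the relative rankings of groups of items and the way those groups interleave. Huang, Kapoor and Guestrin proved that the sets of rankings which factor in this way along every hierarchy are exactly the partial rankings. We extend their theorem to arbitrary likelihoods, and from exact factorization to any amount of dependence that is sublinear in the number $n$ of items. In this range a strictly larger class of observations appears, which we call noisy ratings. A likelihood is within $o(n)$ nats of riffled independence across every split of the items if and only if, up to $o(n)$ nats, it is a low-information mixture of noisy ratings of width $o(n)$. The bounds per item are polynomial and do not depend on $n$, and zero dependence returns the original theorem. Noisy ratings of small width admit efficient exact conditioning, while observations at linear distance from them require messages of exponential dimension.

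## 1 Introduction

Ballots, product reviews and browsing logs all give evidence about an unobserved ranking. A model for such data must be small enough to store, and it must remain manageable after it has been conditioned on the evidence. Riffle independent models [5] meet the first demand. They rank two groups of items independently and shuffle the results together, recursively along a hierarchy.

Huang, Kapoor and Guestrin [6] studied the second demand. They proved that a set of rankings factors along every hierarchy if and only if it is a partial ranking. This settles the case in which conditioning creates no dependence among the factors of the model. An inference algorithm, however, can afford some dependence. Which observations create only a little?

In this paper we show that the answer is given by *noisy ratings*, in which the ranks are cut into levels and each item supplies its own evidence about its level. Our contributions are these:

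- We show that noisy ratings allow exact conditioning along every hierarchy, at a cost governed by a parameter that we call the width.
- We prove that the largest dependence across a split and the distance to mixtures of narrow noisy ratings bound each other polynomially, per item and uniformly in $n$. The theorem of [6] is the case of zero dependence.
- We show that partial rankings cannot replace noisy ratings in this statement, and that a polynomial loss is unavoidable.
- We deduce an exponential lower bound on message dimension for every observation at linear distance from noisy ratings.

## 2 Riffled independence and split dependence

Let $\Omega$ be a set of $n\ge2$ items, and let $\sigma(x)$ be the rank of item $x$ in a ranking $\sigma$. A *split* is a partition $\Omega=A\cup B$. The *relative rankings* $\phi_A,\phi_B$ are the orders that $\sigma$ induces on $A$ and $B$. The *interleaving* $\tau$ records which ranks are occupied by $A$. The map $\sigma\mapsto(\tau,\phi_A,\phi_B)$ is a bijection onto a product set, and a distribution is *riffle independent* across the split if it makes the three parts independent.

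A *hierarchy* $\mathcal H$ is a binary tree of nested splits. A distribution factors along $\mathcal H$ if the interleavings at internal nodes and the relative rankings at leaves are independent. We write $|\mathcal H|$ for the total size of their probability tables.

An observation is given by a nonzero likelihood $L\ge0$. Throughout, $\mu$ is $L$ normalized to sum to one, and $\sigma\sim\mu$. The observation is *completely decomposable* if $\mu$ factors along every hierarchy. A *partial ranking* $\Omega_1|\cdots|\Omega_s$ is the set of rankings that place the blocks $\Omega_1,\dots,\Omega_s$ in this order.

**Theorem 1** ([6], Theorems 17 and 18). *The indicator of a nonempty set of rankings is completely decomposable if and only if the set is a partial ranking.*

We write $H$, $I$, $\mathrm{KL}$ and $\mathrm{TV}$ for entropy, mutual information, relative entropy and total variation, and $h_2$ for binary entropy. Logarithms are natural.

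**Definition 2** (Split dependence). For a split $(A,B)$, let
$$D(A)=H(\tau)+H(\phi_A)+H(\phi_B)-H(\sigma).$$
The *split dependence* of $\mu$ is $K=K(\mu)=\max_A D(A)$.

The quantity $D(A)$ is the minimum of $\mathrm{KL}(\mu\|\nu)$ over distributions $\nu$ that are riffle independent across the split. This divergence also underlies structure learning in [5]. It satisfies
$$D(A)=I(\phi_A;\tau,\phi_B)+I(\tau;\phi_B)=I(\tau;\phi_A,\phi_B)+I(\phi_A;\phi_B).\tag{2.1}$$

## 3 Noisy rating observations

**Definition 3** (Frames and noisy ratings). A *frame* cuts the ranks into consecutive *levels* of sizes $\gamma_1,\dots,\gamma_s$ and declares each level *open* or *closed*. The closed levels receive disjoint item sets $\Omega_j$ with $|\Omega_j|=\gamma_j$. Each closed level of size two also receives a distribution on the two orders of its items. A ranking *fits* the frame if every closed level $j$ is occupied by $\Omega_j$.

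Let $Y_x$ be the level of item $x$. For a ranking that fits, let $q(\sigma)$ be a product with one factor per level. The factor is the assigned probability for a closed level of size two, and $1/\gamma_j!$ for any other level. Put $q(\sigma)=0$ if $\sigma$ does not fit. A *noisy rating* is a distribution of the form
$$\nu(\sigma)\ \propto\ q(\sigma)\prod_{x\in\Omega}w_x(Y_x),\qquad w_x\ge0 .$$
The *width* of the frame, and of the rating, is $\mathrm{wd}=\sum_{j\text{ open}}\log(\gamma_j+1)$.

A rating of width zero is supported on a partial ranking and is uniform apart from biases on blocks of size two. We call it a *biased partial ranking*.

**Example 4.** *The following observations are noisy ratings of width $O(\log n)$.*

- (Unreliable stars): *There are five open levels, and $w_x(j)$ is the probability of the score reported for $x$ when its true level is $j$.*
- (A known rank): *A given item is ranked third, which is the nondecomposable example in [6]. The levels have sizes $(2,1,n-3)$ and the middle one is closed.*
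- (A shortlist): *The top $m$ items all belong to a set $S$. There are two open levels, and $w_x=(\mathbf 1[x\in S],1)$.*

**Proposition 5.** *Let $\nu$ be a noisy rating.*

*(a) For every split, $\nu$ is riffle independent conditionally on the numbers of items of $A$ in the open levels.*

*(b) For a prior that factors along $\mathcal H$, the probability of the evidence can be computed, and the posterior sampled exactly, in $O(e^{\mathrm{wd}}\,n|\mathcal H|)$ arithmetic operations.*

*(c) If the width is zero, then $\nu$ is completely decomposable.*

*Proof.* A *count vector* for $U\subseteq\Omega$ is an integer vector $a$ with sum $|U|$, where $0\le a_j\le\gamma_j$ for open levels and $a_j=|U\cap\Omega_j|$ for closed levels. There are at most $e^{\mathrm{wd}}$ count vectors.

Cut a ranking $\pi$ of $U$ into segments of lengths $a_j$. Define $L_{U,a}(\pi)$ to be zero unless every closed segment holds $U\cap\Omega_j$. Otherwise let it be the product of the weights $w_x$ at these segments and the biases of the closed pairs contained in $U$. Then $L_{\Omega,\gamma}\propto\nu$.

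If $U$ is split as $A\cup B$, then $a$ and the interleaving $\tau$ determine the counts $a',a''$ of $A$ and $B$, and
$$L_{U,a}=\psi_a(\tau)\,L_{A,a'}(\phi_A)\,L_{B,a''}(\phi_B).\tag{3.1}$$
Here $\psi_a(\tau)$ vanishes if a closed count is wrong. Otherwise it is the product of the biases of the closed pairs divided by the split, whose orders can be read from $\tau$. Taking $U=\Omega$ gives (a). At width zero each set has only one count vector, which gives (c).

For (b), let $M_U(a)$ be the prior expectation of $L_{U,a}$. It is computed directly at leaves. At a node with interleaving distribution $m$, equation (3.1) gives $M_U(a)=\sum_\tau m(\tau)\psi_a(\tau)M_A(a')M_B(a'')$. Sampling the terms of these sums from the root downward samples the posterior. □

## 4 Approximate decomposability of noisy ratings

An even mixture of two partial rankings has bounded split dependence, so any characterization of small $K$ must allow mixtures. As in Wyner's common information [13], we charge a mixture for the information carried by its label.

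**Definition 6** (Rating distance). Let $Z$ be a finite random variable, jointly distributed with $\sigma$, and let $\mu_z$ be the law of $\sigma$ given $Z=z$. The *rating distance* of $\mu$ is
$$C=C(\mu)=\inf\Big\{I(Z;\sigma)+\mathbb E\,\mathrm{KL}(\mu_Z\|\nu_Z)+\mathbb E\,\mathrm{wd}(\nu_Z)\Big\},$$
where the infimum is over all such $Z$ and all families of noisy ratings $\nu_z$.

The three terms measure the size of the mixture, the error of its components, and the logarithm of the overhead in conditioning on a component.

**Theorem 7.** *Every likelihood satisfies $K\le2C$.*

*Proof.* Fix $Z$, the ratings $\nu_z$ and a split. Let $N$ list the numbers of items of $A$ in the open levels of $\nu_Z$, and put $Z'=(Z,N)$. Then $I(Z';\sigma)\le I(Z;\sigma)+\mathbb E\,\mathrm{wd}$. By Proposition 5(a) and the chain rule for relative entropy, the average of $D(A)$ conditional on $Z'$ is at most $\mathbb E\,\mathrm{KL}(\mu_Z\|\nu_Z)$. Removing the conditioning raises each of the three marginal entropies by at most $I(Z';\sigma)$, and raises the entropy of $\sigma$ by exactly that amount. □

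Our main result is that noisy ratings are the only source of small split dependence. Its proof is in the Appendix.

**Theorem 8** (Converse of Theorem 7). *There is an absolute constant $c$ such that, for every $n$ and every likelihood,*
$$\frac Cn\ \le\ c\left(\frac Kn+\Big(\frac Kn\Big)^{1/300}\right).$$

**Corollary 9.** *Along any sequence of likelihoods, $K=o(n)$ if and only if $C=o(n)$. Moreover, $K=0$ if and only if $\mu$ is a biased partial ranking.*

*Proof.* The first claim is immediate, and biased partial rankings have $K=0$ by Proposition 5. If $K=0$, then $C=0$. Any open level contributes at least $\log2$ to the width, so Pinsker's inequality shows that $\mu$ is a limit of biased partial rankings. These form a closed set. □

A biased partial ranking that is uniform on its support has only fair or degenerate biases, so its support is a partial ranking. Corollary 9 and Proposition 5(c) therefore contain Theorem 1.

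**Necessity.** The next two examples show that open levels and a polynomial loss are both needed.

**Example 10** (Partial rankings do not suffice). Take the shortlist observation with $n=4m$ and $|S|=2m$. By Theorem 7, $K=O(\log n)$. Match each item of $S$ with an item outside $S$. Let $\beta$ record, for each pair, whether its item of $S$ comes first, and let $u$ record the unordered ranks of each pair.

Under a biased partial ranking $\beta$ and $u$ are independent, by Proposition 5(c) for a hierarchy whose leaves are the pairs. If all $\nu_z$ have width zero, it follows that
$$I(\beta;u)\le I(Z;\sigma)+I(\beta;u\mid Z)\le I(Z;\sigma)+\mathbb E\,\mathrm{KL}(\mu_Z\|\nu_Z).$$
Given $u$, exactly $m$ bits are forced and the others are fair, so $H(\beta\mid u)=m\log2$. The vector $\beta$ is exchangeable with $\mathrm{Bin}(m,\frac12)$ zeros, so $H(\beta)=2m\,h_2(\frac14)+o(m)$. Thus the distance using only partial rankings is at least $n/10$ for large $n$.

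**Example 11** (The exponent cannot exceed $1/2$). Give $x|y|z$ probability $1-2\varepsilon$, and give each of $y|x|z$ and $x|z|y$ probability $\varepsilon$. The split $\{y\}$ has no dependence. Each of the other two gives the mutual information between two disjoint events of probability $\varepsilon$, so $K=O(\varepsilon^2)$.

A label $z$ contributes $\mathrm{KL}(\mu_z\|\mu)+\mathrm{KL}(\mu_z\|\nu_z)+\mathrm{wd}(\nu_z)$ to the rating distance. This is at least a positive constant if $\nu_z$ is uniform or has an open level. Every other $\nu_z$ omits one of the two rare rankings, and then the contribution is at least $\varepsilon$. Hence $C\ge\varepsilon$ for small $\varepsilon$.

## 5 Consequences for inference

**Definition 12** (Message dimension). A likelihood has *messages of dimension $r$* across $(A,B)$ if there are maps $u,v$ into $\mathbb R^r$ such that
$$\sum_\sigma L(\sigma)\,m(\tau)f(\phi_A)g(\phi_B)=\langle u(f),v(m,g)\rangle$$
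for all distributions $m,f,g$.

This covers the algorithm of Proposition 5, with $r=e^{\mathrm{wd}}$. It also covers any linear combination of $r$ riffle independent likelihoods.

**Corollary 13.** *If $L$ has messages of dimension $r$ across every split, then $K\le2\log r$. Consequently, if $C\ge\varepsilon n$ with $0<\varepsilon\le1$, some split requires dimension at least $\exp(c'\varepsilon^{300}n)$, where $c'>0$ is absolute.*

*Proof.* Taking point masses for $m,f,g$ shows that the joint probability matrix $P$ of $\phi_A$ and $(\tau,\phi_B)$ has rank at most $r$. Divide each nonzero entry by the geometric mean of its two marginals, obtaining a matrix $P'$. By Cauchy–Schwarz, $P'$ has operator norm at most one. Jensen's inequality gives the standard bound
$$I(\phi_A;\tau,\phi_B)\le\log\|P'\|_F^2\le\log r.$$
The same holds with $A$ and $B$ exchanged. Now apply (2.1) and Theorem 8. □

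**Related work.** The closest results are those of [6] and its journal version [7]. The latter also treats exactly decomposable functions, including the exceptional behavior of blocks of size two, and handles noise through mixtures of partial rankings. Dynamic programs that track insertion positions are used by Kenig et al. [8], and Proposition 5 is in the same spirit. Other independence structures for rankings appear in [2, 11].

For product spaces, Eldan [3] and Austin [1] decompose measures of low complexity into mixtures of approximate products. Theorem 8 is a result of that kind for rankings, where the product structure changes with the split. Its proof borrows the monotone entropy profile of Han [4], the device of pinning random coordinates [9, 12], and the use of conditionally independent copies [14]. The label information in Definition 6 can be converted to label entropy by channel simulation [10], although we do not need this.

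## 6 Conclusion

Partial rankings are the observations that create no dependence across any split. We have shown that, once $o(n)$ nats of dependence are allowed, their place is taken by mixtures of noisy ratings, and that observations at linear distance from these require exponentially large messages.

The characterization is measured under the uniform prior and on the scale of $n$ nats. It therefore does not distinguish among observations that carry little information, such as single comparisons. The best exponent in Theorem 8 lies between $1/300$ and $1/2$. Determining it, and finding the approximating mixture efficiently, remain open.

## Appendix: Proof of Theorem 8

We first reduce the theorem to finding a good frame. We then show that $\sigma$ resembles a biased partial ranking inside most short windows of ranks, and that the short blocks in these windows can be predicted from a small sample. The short blocks become closed levels and the remaining ranks are left open.

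All constants in $O(\cdot)$ are absolute. Besides Pinsker's inequality we use two consequences of the chain rule:
$$I(X;X'\mid f(X))\le I(X;X'),\qquad I(X;X'\mid Z)\le I(X;X')+I(Z;X,X').\tag{A.1}$$
Write $o_i=\sigma^{-1}(i)$ for the occupant of rank $i$, and $o_T=(o_i)_{i\in T}$. A *$p$-sample* contains each element independently with probability $p$. A set $A$ is a $p$-sample of the items independent of $\sigma$ exactly when $\sigma(A)$ is a $p$-sample of the ranks independent of $\sigma$.

**Lemma 14.** *If $T$ is a $p$-sample of the ranks, independent of $\sigma$, then $I(o_T;o_{T^c}\mid T)\le nh_2(p)+K$.*

*Proof.* Let $A=\sigma^{-1}(T)$. The left side is at most $H(A)+I(\phi_A;\phi_B\mid A,T)$. Given $A$, the set $T$ is the interleaving, so (2.1) bounds the last term by $K$. □

### A.1 From a frame to a rating

**Lemma 15.** *Let $Y=(Y_x)_{x\in\Omega}$ and $Z$ be finite random variables with $I(Y_A;Y_B\mid Z)\le J$ for every split. There is a variable $Z'$, generated from $(Y,Z)$ and fresh randomness, such that*
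$$I(Z';Y\mid Z)\le2J,\qquad \sum_xH(Y_x\mid Z,Z')\le H(Y\mid Z)+2J.$$

*Proof.* Let $a_i$ be the average of $H(Y_x\mid Y_R,Z)$ over $i$-sets $R$ and $x\notin R$. Then $a_0\ge\dots\ge a_{n-1}$, and these numbers sum to $H(Y\mid Z)$. Put $k=\lfloor n/2\rfloor$.

Averaging the hypothesis over $(k+1)$-sets shows that the sum of the first $k+1$ terms exceeds the sum of the last $k+1$ by at most $J$. Hence $(k+1)a_k\le J+\frac{k+1}nH(Y\mid Z)$. So some $k$-set $R$ satisfies
$$\sum_{x\notin R}H(Y_x\mid Y_R,Z)+\sum_{x\in R}H(Y_x\mid Y_{R^c},Z)\le na_k\le H(Y\mid Z)+2J.$$

Given $(Y,Z)$, draw $Z_1$ from the law of $Y_R$ given $(Y_{R^c},Z)$. Independently, draw $Z_2$ from the law of $Y_{R^c}$ given $(Y_R,Z)$. Replacing $Y_R$ by $Z_1$ in the first sum and $Y_{R^c}$ by $Z_2$ in the second changes neither sum. Each copy has information $I(Y_R;Y_{R^c}\mid Z)\le J$ about $Y$ given $Z$. Since the copies are conditionally independent, $Z'=(Z_1,Z_2)$ has at most twice that. □

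**Proposition 16.** *Suppose that $Z$ determines a frame which $\sigma$ fits almost surely. With $Y$ and $q$ as in Definition 3, put*
$$J=K+I(Z;\sigma)+\mathbb E\,\mathrm{wd},\qquad \Gamma=\mathbb E[-\log q(\sigma)]-H(\sigma\mid Y,Z).$$
*Then $C\le7J+\Gamma$.*

*Proof.* Fix a split and let $N$ list the counts of $A$ in the open levels. Given $Z$, the vector $Y_A$ is a function of $(\phi_A,N)$ and $Y_B$ is a function of $(\tau,\phi_B)$. By (2.1) and (A.1),
$$I(Y_A;Y_B\mid Z)\le I(\phi_A;\tau,\phi_B\mid Z)+H(N\mid Z)\le J.$$
Take $Z'$ from Lemma 15, and put $Z^*=(Z,Z')$ and $w_x(j)=\Pr(Y_x=j\mid Z^*)$.

The normalizing constant of $q\prod_xw_x(Y_x)$ is at most one, because $q$ sums to at most one over the rankings with a given $Y$. The resulting rating satisfies
$$\mathbb E[-\log\nu_{Z^*}(\sigma)]\le H(Y\mid Z)+2J+\mathbb E[-\log q]=H(\sigma\mid Z)+2J+\Gamma .$$
Also $I(Z';\sigma\mid Z)\le2J$. The average relative entropy is therefore at most $4J+\Gamma$, and $I(Z^*;\sigma)\le I(Z;\sigma)+2J$. Adding the width gives the claim. □

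### A.2 The ranking inside a window

Let $W$ be a set of at most $\ell$ items, and let $0<t<1/2$. Suppose that numbers $g(x,y)=1-g(y,x)\in[0,1]$ are given for distinct $x,y\in W$. Write $x\prec y$ if $g(y,x)<t$, and call $x,y$ *tied* if neither $x\prec y$ nor $y\prec x$.

We call $g$ *coherent* if these relations are those of a partial ranking $P$ of $W$. In that case let $Q(g)$ be the biased partial ranking on $P$ whose two-item blocks put $x$ before $y$ with probability $g(x,y)$. It gives every member of $P$ probability at least $(t/\ell)^{|W|}$.

For a distribution $\lambda$ on rankings of $W$ and a pair $e$, let $\lambda^e$ be the law obtained by redrawing the order of $e$ according to $g$, within the two ranks that $e$ occupies.

**Lemma 17.** *There is an absolute constant $c_0$ with the following property. If $c_0\ell^2t<1$ and $\mathrm{TV}(\lambda,\lambda^e)\le t^7$ for all pairs $e$, then $g$ is coherent and $\mathrm{TV}(\lambda,Q(g))\le c_0\ell^2t$.*

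*Proof.* By taking $c_0$ large we may assume that $t$ is small. The probability that $x$ precedes $y$ is within $t^7$ of $g(x,y)$. Let $p$ be the marginal of $\lambda$ on a triple. If $\pi$ has $x$ before $y$ and $\pi'$ exchanges them, then
$$|g(y,x)p(\pi)-g(x,y)p(\pi')|\le t^7.\tag{A.2}$$

*Ties are transitive.* Suppose $y$ is tied with both $x$ and $z$. Some ranking of the triple has probability at least $1/6$, and every other is reached from it by at most three exchanges of $\{x,y\}$ or $\{y,z\}$. By (A.2), all six probabilities are at least $t^3/7$, and hence so are all values of $g$ on the triple.

With $s_{xy}=\log(g(y,x)/g(x,y))$, relation (A.2) now reads $\log(p(\pi')/p(\pi))=s_{xy}+O(t)$, and likewise for the other two pairs. Consider four routes from $xyz$ to $zyx$:

- the direct exchange gives $s_{xz}$;
- the route through $yxz,zxy$ gives $2s_{xy}+s_{yz}$;
- the route through $xzy,yzx$ gives $s_{xy}+2s_{yz}$;
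- the route through $yxz,yzx$ gives $s_{xy}+s_{xz}+s_{yz}$.

These agree up to $O(t)$, which forces $s_{xy},s_{yz},s_{xz}=O(t)$. So ties define equivalence classes, and $g=\frac12+O(t)$ within classes of size at least three.

*No item separates a tied pair.* Suppose $x,z$ are tied and $x\prec y\prec z$. Then $p(xyz)\ge1/2$, so $p(zyx)\ge t/3$ by (A.2). Applying (A.2) to $\{x,y\}$ gives $t\,p(zxy)\ge(1-t)t/3-t^7$. Hence $p(zxy)\ge1/4$, which contradicts $y\prec z$.

A ranking drawn from $\lambda$ respects every relation $\prec$ with probability at least $1-\ell^2t>0$. In any such ranking the classes are consecutive. Thus $g$ is coherent and $\lambda(P)\ge1-\ell^2t$.

Finally, let $M$ be the Markov operator that relabels each block of size at least three uniformly and redraws each two-item block. An exchange inside a block of size at least three moves $\lambda$ by $O(t)$, and a relabeling is a product of at most $\ell$ exchanges. Each redrawing moves $\lambda$ by at most $t^7$. So $\mathrm{TV}(\lambda,M\lambda)=O(\ell t)$. Since $M$ maps every distribution on $P$ to $Q(g)$, we also have $\mathrm{TV}(M\lambda,Q(g))\le\ell^2t$. □

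**Parameters.** Until the final paragraph of the proof, $b$ is an integer exceeding a large absolute constant $b_0$, and $K\le nb^{-279}$. Put
$$\ell=b^7,\quad\theta=b^{-8},\quad\rho=b^{-2},\quad t=b^{-18},\quad\Delta=\frac{n\log b}{b}.$$
Cut the ranks into consecutive windows $I_j$ of length $\ell$, the last possibly shorter. There are at most $n/\ell$ cuts. Let $W_j$ be the set of items in $I_j$, and $\sigma_j$ their relative ranking.

Place each rank independently in $T_0$ with probability $\theta$, in $T_1$ with probability $\theta$, and otherwise in neither. Let $T_2$ be an independent $\rho$-sample of the ranks. The triple $\Lambda=(T_0,T_1,T_2)$ is independent of $\sigma$. A window is *clean* if it avoids $T_0\cup T_1$.

For a clean window, let $\mathcal C_j$ consist of $\Lambda$, the set $W_j$, and the occupants of all ranks outside $I_j\cup T_1$. Let $\lambda_j$ be the law of $\sigma_j$ given $\mathcal C_j$, and define
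$$g_j(x,y)=\Pr\big(x\text{ precedes }y\ \big|\ \Lambda,\ o_{T_0},\ \{x,y\}\subseteq W_j\big).$$
If $g_j$ is coherent on $W_j$, let $P_j$ and $Q_j$ be the resulting partial ranking and distribution, and put $\varepsilon_j=\mathrm{TV}(\lambda_j,Q_j)$. Otherwise put $\varepsilon_j=1$. Note that $Q_j$ depends only on $T_0$, $o_{T_0}$ and $W_j$.

**Lemma 18.** $\ \mathbb E\sum_{j\text{ clean}}|I_j|\,\varepsilon_j=O(nb^{-4})$.

*Proof.* For a window with at least two ranks, let $u$ be a uniform pair of its ranks and $T'$ a $\theta$-sample of the ranks outside it, with $u,T',\sigma$ independent. Let $e$ be the unordered pair of items at $u$, and $\beta$ their order. Put
$$\alpha_j=H(\beta\mid T',o_{T'},e),\qquad \alpha_j'=H\big(\beta\mid T',u,e,o_{(T'\cup u)^c}\big).$$
Given that the window is clean, each of $T_0$ and $T_1$ has the law of $T'$. Use $T_0$ in $\alpha_j$ and $T_1$ in $\alpha_j'$, and add $\Lambda$ to both conditionings, which changes neither entropy. The conditionings are now nested, because $T_0$ and $T_1$ are disjoint. Hence
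$$\binom{|I_j|}2(\alpha_j-\alpha_j')=\mathbb E[\kappa_j\mid j\text{ clean}],\qquad \kappa_j=\sum_{e\subseteq W_j}\mathrm{KL}(\lambda_j\|\lambda_j^e),\tag{A.3}$$
where pairs are redrawn according to $g_j$.

Now let $A$ be an independent $\theta$-sample of the items, and put $T=\sigma(A)$ and $\omega=(\tau,\phi_B)$. Given $A$, the counts $N_j=|T\cap I_j|$ are functions of $\omega$. Given also these counts, the sets $S_j=A\cap W_j$ are functions of $\phi_A$. Let $\beta_j$ be the order of $S_j$ if $N_j=2$, and a constant otherwise. By (2.1), (A.1) and the chain rule,
$$K\ge I(\phi_A;\omega\mid A,N,S)\ge\sum_j\Big[H(\beta_j\mid A,N,S,\beta_{<j})-H(\beta_j\mid A,N,S,\beta_{<j},\omega)\Big].$$

On the event $N_j=2$, the sets $u=T\cap I_j$ and $T'=T\setminus I_j$ have the law used above. The first conditioning is a function of $(T',o_{T'},e)$, while the second determines $(T',u,e,o_{T^c})$. The $j$th bracket is therefore at least $\Pr(N_j=2)(\alpha_j-\alpha_j')$. Since $\Pr(N_j=2)\ge\frac12\binom{|I_j|}2\theta^2$, equation (A.3) gives
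$$\mathbb E\sum_{j\text{ clean}}\kappa_j\le2K/\theta^2.$$

By Pinsker's inequality and Lemma 17, $\varepsilon_j\le c_0\ell^2t+\kappa_j/t^{14}$. The sum in the lemma is thus at most $c_0nb^{-4}+2Kb^{275}$. □

### A.3 Predicting the short blocks

A block of $P_j$ is *short* if it has at most $b$ items, and *long* otherwise. For a rank $i$, let $\mathcal A_i$ be the event that:

- its window $j$ is clean and coherent;
- $i$ is one of the ranks of a short block of $P_j$; and
- no other rank of that block belongs to $T_2$.

On this event, let $v_i\in\mathbb R^\Omega$ be the law of $o_i$ under $Q_j$. Put
$$\mathcal D_i=\big(T_0,T_1,T_2\setminus\{i\},o_{T_2\setminus\{i\}}\big),\qquad \bar v_i=\mathbb E[v_i\mid\mathcal D_i,\mathcal A_i].$$
Call $i$ *mispredicted* if $\mathcal A_i$ holds and $\|v_i-\bar v_i\|_2\ge1/(2b)$.

**Lemma 19.** *The expected number of mispredicted ranks is $O(nb^{-2})$.*

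*Proof.* Let $A$ be an independent $\frac12$-sample of the items, and write $\tau_i=\mathbf 1[o_i\in A]$. Let $X$ consist of $o_{T_0}$ and the sets $W_j$ of all clean windows.

Cut the ranks between windows and on both sides of each rank in $T_0$. Then $X$ is determined by $\phi_A$, $\phi_B$ and the counts of $A$ in the resulting segments. Each count is at most $\ell$, and the last is determined by the others. By (2.1),
$$I(\tau;X\mid A,\Lambda)\le K+(n/\ell+2\theta n)\log(\ell+1)=O(nb^{-6}).$$

Call the ranks of $T_2$ in clean windows *tests*. For a test $i$, let $r_i$ be the probability that $\tau_i=1$ given $A$, $\Lambda$ and the bits of $\tau$ at earlier tests. Let $p_i$ be the same probability given $X$ as well. The chain rule and Pinsker's inequality give
$$\mathbb E\sum_{\text{tests }i}(p_i-r_i)^2=O(nb^{-6}).\tag{A.4}$$

Fix a test $i$ in window $j$, and let $G$ list the occupants of the earlier tests in that window. On $\mathcal A_i$, the variables $o_i$ and $G$ are independent under $Q_j$. Their joint law under $\lambda_j$ is thus within $2\varepsilon_j$ of the product of the $\lambda_j$-law of $G$ with $v_i$. It follows that $\Pr(\tau_i=1\mid A,\mathcal C_j,G)$ differs from $\langle v_i,\mathbf 1_A\rangle$ by at most $2\varepsilon_j$ on average over $G$.

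The conditioning that defines $p_i$ is a function of $(A,\mathcal C_j,G)$, and it determines $v_i$ and $\mathcal A_i$. Jensen's inequality and Lemma 18 therefore give
$$\mathbb E\sum_{\text{tests }i}\mathbf 1_{\mathcal A_i}\big(p_i-\langle v_i,\mathbf 1_A\rangle\big)^2=O(\rho nb^{-4})=O(nb^{-6}).\tag{A.5}$$

For a test $i$, the number $r_i$ is a function of $(A,\mathcal D_i)$, and $A$ is independent of $(\sigma,\Lambda)$. Conditionally on $\mathcal D_i$ and $\mathcal A_i$, we obtain
$$\mathbb E\big(\langle v_i,\mathbf 1_A\rangle-r_i\big)^2\ge\mathbb E\langle v_i-\bar v_i,\mathbf 1_A\rangle^2=\tfrac14\mathbb E\|v_i-\bar v_i\|_2^2 .$$
The equality holds because the coordinates of $v_i-\bar v_i$ sum to zero.

The event $i\in T_2$ has probability $\rho$ and is independent of $(\mathcal A_i,v_i,\mathcal D_i)$. So (A.4) and (A.5) yield $\sum_i\mathbb E[\mathbf 1_{\mathcal A_i}\|v_i-\bar v_i\|_2^2]=O(nb^{-4})$. Markov's inequality completes the proof. □

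### A.4 Building the frame

A clean window *fails* if it is incoherent or if $\sigma_j\notin P_j$. Given $\mathcal C_j$, this has probability at most $\varepsilon_j$. The other clean windows are *good*. Let the *exceptional set* $E$ contain:

- every rank outside the good windows;
- every rank of $T_2$; and
- all ranks of any short block that meets $T_2$ or has a mispredicted rank.

By Lemmas 18 and 19,
$$\mathbb E|E|\le2\theta\ell n+O(nb^{-4})+\rho n+b\rho n+b\cdot O(nb^{-2})=O(n/b).$$

Define a frame as follows. Each exceptional rank is an open level of size one. Each maximal run of nonexceptional ranks within a long block is an open level. Each remaining short block is a closed level, with bias $g_j$ if its size is two. The ranking $\sigma$ fits this frame. There are at most $2|E|+n/b$ open levels, each of size at most $\ell$, so
$$\mathbb E\,\mathrm{wd}=O(\Delta).\tag{A.6}$$

**Describing the frame.** Let $V$ record four sets of ranks: the set $E$, the ranks of failed windows, and the first and the last ranks of the long blocks in good windows. Each set has expected size $O(n/b)$, so $H(V)=O(\Delta)$. Put $T=T_0\cup T_2$ and $Z^\circ=(\Lambda,o_T,V)$. We claim that $Z^\circ$ determines the frame.

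The variable $V$ determines the open levels. For a rank $i$ in a closed level, the set $U_i=\{x:\bar v_i(x)>1/(2b)\}$ is a function of $Z^\circ$. Since $i$ is not mispredicted, $U_i$ lies in the block at $i$ and contains every item with $v_i(x)\ge1/b$. Every item of a short block meets this bound at some rank of the block. The union of the $U_i$ in a window is therefore the set of items in its closed levels. The relations defined by $g_j$ then divide these items into ordered blocks and supply the biases. This proves the claim.

**The order within levels.** Let $\mathcal F$ consist of $\Lambda$, the sets $W_j$ of the clean windows, and all occupants of the other windows. If $o_{T_1}$ is omitted, the rest of $\mathcal F$ and the orders of the other clean windows are functions of $\mathcal C_j$. By (A.1) and Lemma 14, conditioning on $o_{T_1}$ as well lowers the entropy of the clean orders by $O(\Delta)$. The chain rule gives
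$$H(\sigma\mid\mathcal F)\ge\mathbb E\sum_{j\text{ clean}}H(\lambda_j)-O(\Delta).\tag{A.7}$$

For numbers $0<y<x\le1$ we have $x\log(x/y)\le(x-y)(1+\log(1/y))$. Applying this to $\lambda_j$ and $Q_j$ in a coherent window gives
$$\sum_{\pi\in P_j}\lambda_j(\pi)\log\frac1{Q_j(\pi)}\le H(\lambda_j)+\varepsilon_j\big(1+|I_j|\log(\ell/t)\big).$$
Together with (A.7) and Lemma 18, this yields
$$\mathbb E\sum_{j\text{ good}}-\log Q_j(\sigma_j)\le H(\sigma\mid\mathcal F)+O(\Delta).\tag{A.8}$$

Let $Y$ be the level assignment for our frame, and $Y^{(j)}$ its part in window $j$. Given $(\mathcal F,V)$, encode $Y^{(j)}$ by its probability under $Q_j$ in a good window, and uniformly in a failed one. Failed windows cost $O(\Delta)$ by Lemma 18, so
$$H(Y,V\mid\mathcal F)\le\mathbb E\sum_{j\text{ good}}-\log Q_j(Y^{(j)})+O(\Delta).\tag{A.9}$$
By construction, $q(\sigma)=\prod_{j\text{ good}}Q_j(\sigma_j)/Q_j(Y^{(j)})$. Also, $(Y,V,\mathcal F)$ and $(Y,Z^\circ)$ determine each other. Hence (A.8) and (A.9) give
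$$\mathbb E[-\log q(\sigma)]\le H(\sigma\mid\mathcal F)-H(Y,V\mid\mathcal F)+O(\Delta)=H(\sigma\mid Y,Z^\circ)+O(\Delta).\tag{A.10}$$

**Reducing the information in the label.** Each occupant in $o_T$ can carry $\log n$ nats, which is too much. We therefore use a copy. Given $(\Lambda,o_{T^c})$, draw $\tilde o_T$ from the conditional law of $o_T$, independently of $o_T$. Let $\tilde\sigma$ be the ranking with occupants $(\tilde o_T,o_{T^c})$. Then $(\Lambda,\tilde\sigma)$ has the same law as $(\Lambda,\sigma)$.

Apply the construction above to $\tilde\sigma$, and call the resulting label $Z=(\Lambda,\tilde o_T,\tilde V)$. Every rank of $T$ is an open singleton level, and the two rankings agree elsewhere. So $\sigma$ fits this frame and $q(\sigma)=q(\tilde\sigma)$. By Lemma 14,
$$I(Z;\sigma)\le I(o_T;o_{T^c}\mid\Lambda)+H(V)=O(\Delta).$$

Let $Y$ and $\tilde Y$ now be the level assignments of $\sigma$ and $\tilde\sigma$ in this frame. Then
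$$H(\sigma\mid Y,Z)=H(\tilde\sigma\mid\tilde Y,Z,o_T)\ge H(\tilde\sigma\mid\tilde Y,Z)-I(o_T;\tilde\sigma\mid\Lambda).$$
The last mutual information equals $I(o_T;o_{T^c}\mid\Lambda)=O(\Delta)$. So (A.10), applied to $\tilde\sigma$, shows that $\Gamma=O(\Delta)$ in Proposition 16. Using (A.6) and $K\le\Delta$, we conclude that $C=O(\Delta)$.

**Choosing $b$.** If $K=0$, let $b\to\infty$ to obtain $C=0$. Otherwise put $b=\lfloor(n/K)^{1/279}\rfloor$. If $b>b_0$, then
$$C=O(n\log b/b)=O\big(n(K/n)^{1/300}\big).$$
If $b\le b_0$, then $n=O(K)$. In that case Proposition 16, with constant $Z$ and every rank an open level, gives $C\le7(K+n\log2)=O(K)$. This proves Theorem 8. □
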